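# A Short Proof of Consistency for Grouped Heterogeneous Gaussian Graphical Models with Separated Components

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zeng, Ma and Zhang fit a mixture of Gaussian graphical models to clustered data using sparsity and fusion penalties. Their main theorem asserts that some local maximum of the objective recovers the grouping, the number of components and the supports, with error $O_p(\sqrt{(s+p)\log p/N})$. This article gives a short, self-contained proof of all four assertions. It rests on one pointwise bound for the posterior probabilities and on the first-order inequality at a constrained maximum, and it involves no EM iterates. We use the original conditions and make their conventions explicit: cluster sizes diverge, the mixture probabilities stay positive and differ between groups, and the constant in the separation condition is small. The separation bound is needed only in $L^4$, and the factor $\log p$ disappears from the rate. If the number of clusters is subexponential in the smallest cluster size, the local maximum also withstands every reassignment of the clusters.

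*Key words and phrases:* Clustered data, Fusion penalty, Gaussian graphical models, Oracle estimator.

## 1. Introduction

Suppose that $p$-dimensional observations arrive in $m$ known clusters. Cluster $i$ carries an unknown group label $g_i^*\in\{1,\dots,G\}$, and observations in group $g$ have density

$$
f(x;\Upsilon^*,\pi_g^*)=\sum_{l=1}^{K_0}\pi^*_{gl}\,\phi(x;\Upsilon_l^*). \tag{1.1}
$$

Here $\phi(\cdot;\Upsilon_l)$ is the Gaussian density with mean and precision matrix $\Upsilon_l=(\mu_l,\Theta_l)$. The zeros of $\Theta_l^*$ describe the network of component $l$. Zeng, Ma and Zhang (ZMZ below) estimate this model with $K>K_0$ components and penalize the differences between them. Their Theorem 1 is the subject of this article.

Two lines of work lie behind that theorem. The grouping of mixture probabilities is due to Sugasawa (2021), who treats fixed dimension and builds on Bonhomme and Manresa (2015). High-dimensional mixtures of graphical models were analyzed by Hao et al. (2018), following Balakrishnan, Wainwright and Yu (2017). That analysis combines population gradient stability, restricted strong concavity and sample deviation bounds to show that the iterates of an expectation-conditional-maximization (ECM) algorithm contract. Ren et al. (2022) added the fusion penalty, and Li, Zhang and Ma (2023) treated a conditional model, again through EM iterates. ZMZ also describe their proof as an analysis of ECM iterates. We rely on that description, not having consulted their supplement, and we know of no other proof of their theorem.

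Our main contribution is to remove the iterative analysis. We maximize the likelihood over a small convex set of correctly supported parameters and expand its gradient once, at the maximizer. This expansion yields both the rate and the gradient bound needed for sparsity. Its remainder is controlled by the sample mean of one scalar function, so Chebyshev's inequality gives all the uniformity required. The same function controls the mixture probabilities and the labels. We also show that the separation condition cannot hold almost surely when $p\to\infty$ and $K_0\ge2$, whereas the weaker form used here can.

Several ingredients are borrowed. Showing that an oracle estimator is a local optimum under a concave penalty is the method of Fan and Li (2001) and Fan and Lv (2011). For fusion penalties it appears in Ke, Fan and Wu (2015) and Ma and Huang (2017), whose comparison argument underlies Lemma 3. Lemma 1 is a pointwise counterpart of the gradient stability lemma of Hao et al. (2018). Lemma 4 follows Bonhomme and Manresa (2015) in bounding misclassification by an event that does not involve the estimator.

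Section 2 defines the objective and constructs the local maximum. Section 3 states the conditions and the theorem, and Section 4 discusses its scope. All proofs are in the Supplementary Material that follows.

## 2. Methods

The observations $x_{ij}\in\mathbb R^p$, $i\le m$, $j\le n_i$, are independent and follow (1.1), with $p\ge2$ and $n_1\le\dots\le n_m$. Put $N=\sum_i n_i$. The numbers $K>K_0$ and $G$ are bounded, $G$ is known, and every group is nonempty. Limits are taken as $n_1\to\infty$. We assume that, for a constant $\pi_0>0$,

$$
\min_{g,l}\pi^*_{gl}\ge\pi_0,\qquad \min_{g\ne h}\|\pi_g^*-\pi_h^*\|\ge\pi_0 . \tag{2.1}
$$

ZMZ do not display (2.1). For a fixed $\pi^*$, it says that each cluster contains all $K_0$ components, which is their setting, and that the groups differ, which follows from their identifiability condition. No balance between group sizes is required.

Throughout, $\|\cdot\|$ is the Euclidean norm, taken to be the Frobenius norm on matrix blocks, and $\|\cdot\|_{\max}$ is the largest absolute coordinate. Precision matrices are symmetric and positive definite.

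### 2.1 Penalized estimation

For $\Omega=(\Omega_1,\dots,\Omega_K)$ with $\Omega_k=(\mu_k,\Theta_k)$, the objective of ZMZ is

$$
\mathcal L(\Omega,\boldsymbol g,\pi)=\frac1N\sum_{i,j}\log\sum_{k=1}^K\pi_{g_ik}\,\phi(x_{ij};\Omega_k)-P(\Omega), \tag{2.2}
$$

where

$$
P(\Omega)=\sum_{k}\sum_q p_{\lambda_1}(|\mu_{kq}|)+\sum_k\sum_{q\ne q'}p_{\lambda_2}(|\theta_{kqq'}|)+\sum_{k<k'}p_{\lambda_3}(\|\Omega_k-\Omega_{k'}\|).
$$

The estimate $\widehat K_0$ is the number of distinct values among the fitted components.

The labels $\boldsymbol g$ are discrete, so a *local maximum* in the usual topology is a local maximum in $(\Omega,\pi)$ at the given labels. We call it *strong* if it maximizes $\mathcal L$ over a neighborhood in $(\Omega,\pi)$ and over all $\boldsymbol g\in\{1,\dots,G\}^m$ simultaneously.

### 2.2 Construction of the local maximum

Let $s$ be the largest number of nonzero off-diagonal entries in any $\Theta_l^*$, and put

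$$
r_N=\sqrt{(s+p)\log p/N}.
$$

Let $S_l$ be the set of nonzero coordinates of $\Upsilon_l^*$, and $S$ that of $\Upsilon^*=(\Upsilon_1^*,\dots,\Upsilon_{K_0}^*)$. Then $|S|\le K_0(s+2p)$. A subscript $S$ sets all other coordinates to zero. Define the compact convex sets

$$
B=\{\Upsilon:\Upsilon=\Upsilon_S,\ \|\Upsilon-\Upsilon^*\|\le\sqrt{r_N}\},\qquad
\Pi=\Big\{\pi:\pi_{gl}\ge\frac{\pi_0}2,\ \sum_{l=1}^{K_0}\pi_{gl}=1\Big\}.
$$

Let $(\widehat\Upsilon,\widehat\pi^o)$ be a measurable maximizer over $B\times\Pi$ of

$$
\ell(\Upsilon,\pi)=\frac1N\sum_{i,j}\log f(x_{ij};\Upsilon,\pi_{g_i^*}).
$$

To obtain $K$ components, repeat the last one and divide its probability equally among the copies:

$$
\widehat\Omega_k=\widehat\Upsilon_{k\wedge K_0},\qquad
\widehat\pi_{gk}=\begin{cases}\widehat\pi^o_{gk},&k<K_0,\\ \widehat\pi^o_{gK_0}/(K-K_0+1),&k\ge K_0,\end{cases}
\qquad \widehat{\boldsymbol g}=\boldsymbol g^*. \tag{2.3}
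$$

**Rationale** The theorem is an existence statement, so the construction may use the true parameters. Near (2.3), each term of the penalty is either constant or has a corner at zero. It is therefore enough to show that the maximizer is interior and that the likelihood gradient is smaller than the slopes at these corners.

## 3. Theoretical properties

The posterior probabilities and the component scores are

$$
\omega_l(x;\Upsilon,\pi_g)=\frac{\pi_{gl}\phi(x;\Upsilon_l)}{f(x;\Upsilon,\pi_g)},\qquad
\psi_l(x;\Upsilon)=\Big(\Theta_l(x-\mu_l),\ \tfrac12\{\Theta_l^{-1}-(x-\mu_l)(x-\mu_l)^\top\}\Big).
$$

Write $\omega$ and $\psi$ for the stacked vectors, $\Sigma_l^*=\Theta_l^{*-1}$, and $E_g$ for expectation in group $g$. For a constant $\alpha_0>0$, set

$$
\xi_g(x)=\sup_{\|\Upsilon-\Upsilon^*\|\le\alpha_0}\ \max_{l\ne l'}\ \omega_l(x;\Upsilon,\pi_g^*)\,\omega_{l'}(x;\Upsilon,\pi_g^*).
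$$

Let $W,W',W''$ be the suprema of $E_g\{\|\psi_l(x;\Upsilon)\|^2\|A\|^2\}$ over the same ball and over the indices, where $A$ is, respectively, $\Theta^*_{l'}(x-\mu^*_{l'})$, $\Sigma_{l'}^*$ and $(x-\mu_{l'}^*)(x-\mu_{l'}^*)^\top$. The proof uses only the last of these expectations, at $\Upsilon^*$ and for any one choice of indices. The conditions are numbered as in ZMZ.

**Condition 1.** All eigenvalues of the $\Theta_l^*$ lie between two positive constants $\beta_1<\beta_2$.

**Condition 2.** The entries of the $\mu_l^*$ and the absolute row sums of the $\Theta_l^*$ are bounded.

**Condition 3.** For a constant $c$ and every $g$,

$$
(E_g\xi_g^4)^{1/4}\le\tau:=\frac{c\,\min\{\beta_1,\frac12(\beta_2+2\alpha_0)^{-2}\}}{24(K_0-1)\sqrt{\max\{W,W',W''\}}}.
$$

If $K_0=1$, we set $\xi_g=0$ and nothing is required.

**Condition 4.** The nonzero entries of the $\mu_l^*$ and the nonzero off-diagonal entries of the $\Theta_l^*$ exceed $(a+\frac12)\max\{\lambda_1,\lambda_2\}$ in absolute value. Also, $b:=\min_{l\neq l'}\|\Upsilon_l^*-\Upsilon_{l'}^*\|>(a+\frac12)\lambda_3$.

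**Condition 5.** $\min\{\lambda_1,\lambda_2,\lambda_3\}/r_N\to\infty$.

**Condition 6.** The function $p_\lambda$ is concave and continuously differentiable on $[0,\infty)$, with $p_\lambda(0)=0$ and $p_\lambda'(0+)=\lambda$. It is constant on $[a\lambda,\infty)$ for a constant $a>0$.

ZMZ have two further conditions. Their Condition 7 (identifiability) enters only through the conventions of Section 2. Their Condition 8 (integrable envelopes) is not needed.

ZMZ state Condition 3 as a bound on the product of two membership probabilities and refer to Hao et al. (2018). There the bound holds almost surely throughout the ball, with a small constant, and this implies our $L^4$ form. Li, Zhang and Ma (2023) impose the bound only at $\Upsilon^*$, also with a small constant. That version implies ours with $c/\pi_0^2$ in place of $c$; see Section S2.

**Theorem 1.** *In the setting of Section 2, suppose that Conditions 1–6 hold and $r_N\to0$. There is a constant $c_0>0$, depending only on $\beta_1,\beta_2,K_0,\pi_0$ and the bound on the means, with the following property. If $c\le c_0$, or more generally $c\le c_0\,p/\sqrt{s+p}$, then (2.3) is a local maximum of (2.2) with probability tending to one, and:*

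1. *(Grouping) $m^{-1}\sum_iI(\widehat g_i\ne g_i^*)=o_p(n_1^{-\delta})$ for every $\delta>0$. The same bound holds for any maximizer $\widetilde{\boldsymbol g}$ of $\mathcal L(\widehat\Omega,\cdot,\widehat\pi)$ over $\{1,\dots,G\}^m$.*
2. *(Number of components) $\Pr(\widehat K_0=K_0)\to1$.*
3. *(Rate) $\sum_{l=1}^{K_0}(\|\widehat\mu_l-\mu_l^*\|_2+\|\widehat\Theta_l-\Theta_l^*\|_F)=O_p(\sqrt{(s+p)/N})$, and hence is $O_p(r_N)$.*
4. *(Sparsistency) With probability tending to one, $\widehat\mu_l$ and $\widehat\Theta_l$ have exactly the supports of $\mu_l^*$ and $\Theta_l^*$, for all $l\le K_0$.*

*If in addition $\log m=o(n_1)$, the local maximum is strong with probability tending to one.*

**Remark 1** The first sentence of part 1 is the assertion of ZMZ, and it is immediate from (2.3). The claims about $\widetilde{\boldsymbol g}$ and about strong maximality show that the data themselves select these labels. The requirement $\log m=o(n_1)$ is weaker than the polynomial growth of $m$ assumed by Sugasawa (2021).

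**Remark 2** If $p\to\infty$ and $s=o(p^2)$, every constant $c$ is eventually admissible. If $p$ is bounded and $b$ is bounded away from zero, Condition 3 can be dropped altogether (Proposition 1 in Section S2).

## 4. Discussion

Separation is used once in the proof, to show that the posterior probabilities respond weakly to the parameters. The likelihood gradient then behaves like that of $K_0$ weighted Gaussian samples.

Like the theorem of ZMZ, Theorem 1 concerns one local maximum. It makes no claim about the global maximum or the output of an algorithm. Strong maximality is proved only when $\log m=o(n_1)$.

One could also read Condition 3 almost surely and allow an arbitrarily large $c$. Theorem 1 and Proposition 1 then leave out one case: $p$ is bounded, $c$ is not small, and $b\to0$ along a subsequence. In that case the condition no longer keeps the components apart, and we make no claim.

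## Supplementary Material

### S1. Proof of Theorem 1

Besides elementary moment inequalities, we use three textbook results (Boucheron, Lugosi and Massart (2013)). Let $\bar X$ be the mean of $n$ independent variables $X_i$.

- *Bernstein.* If $EX_i=0$ and $E|X_i|^k\le k!A^k$ for all $k\ge2$, then $\Pr(|\bar X|>t)\le2\exp\{-nt^2/(4A^2+2At)\}$.
- *Hoeffding.* If $|X_i|\le A$, then $\Pr(\bar X-E\bar X\ge t)\le\exp\{-nt^2/(2A^2)\}$.
- *Pinsker.* For densities $f$ and $f'$, $(\int|f-f'|)^2\le2\,\mathrm{KL}(f\|f')$.

The letter $C$ denotes constants depending only on $\beta_1,\beta_2,K_0,\pi_0$ and the bound on the means. Take $N$ so large that $\sqrt{r_N}\le\min\{1,\alpha_0,\beta_1/3\}$. On $B$, the means then have bounded entries and the precision matrices have eigenvalues in $[\beta_1/2,2\beta_2]$.

**Lemma 1.** *There are nonrandom functions $H_g\ge0$ with $(E_gH_g^2)^{1/2}\le Cc\sqrt{s+p}/p$ such that, for all $x$ and all $(\Upsilon,\pi)\in B\times\Pi$,*

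$$
\{1+\|\psi(x;\Upsilon)\|\}\,\|\omega(x;\Upsilon,\pi_g)-\omega(x;\Upsilon^*,\pi_g^*)\|\le H_g(x)\{\|\Upsilon-\Upsilon^*\|+\|\pi_g-\pi_g^*\|\}. \tag{S.1}
$$

*Proof.* Assume $K_0\ge2$, since otherwise $H_g=0$ works. Put $U=1+\sup_B\|\psi\|$ and $V=1+\sup_B\|\psi_S\|$. Along the segment from $(\Upsilon^*,\pi_g^*)$ to $(\Upsilon,\pi_g)$, let $A_l$ be the derivative of $\log\{\pi_{gl}\phi(x;\Upsilon_l)\}$. Then

$$
\dot\omega_l=\sum_{l'\ne l}\omega_l\omega_{l'}(A_l-A_{l'}),\qquad |A_l|\le V\|\Upsilon-\Upsilon^*\|+\frac2{\pi_0}\|\pi_g-\pi_g^*\|.
$$

Replacing $\pi_g^*$ by a probability vector with entries at least $\pi_0/2$ multiplies $\omega_l$ by at most $2/\pi_0^2$. Hence $\omega_l\omega_{l'}\le C\xi_g$ on the segment, and (S.1) holds with $H_g=C\xi_gUV$.

On $B$, the mean block of $\psi_l$ has squared norm at most $C\sum_q(1+x_q^2)$. The square of the $(q,q')$ entry of its matrix block is at most $C(1+x_q^2)(1+x_{q'}^2)$. Each $x_q$ has bounded moments of every fixed order. Minkowski's inequality, applied to $U^2$ and $V^2$, therefore gives $(E_gU^8)^{1/8}\le Cp$ and $(E_gV^8)^{1/8}\le C\sqrt{s+p}$. By Hölder's inequality and Condition 3,

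$$
(E_gH_g^2)^{1/2}\le C\tau p\sqrt{s+p}.
$$

It remains to show that

$$
\tau\le Cc/p^2. \tag{S.2}
$$

Let $y=x-\mu_l^*$ and $y'=x-\mu_{l'}^*$. Testing $\Sigma_l^*-yy^\top$ on unit vectors orthogonal and parallel to $y$ gives

$$
2\|\psi_l(x;\Upsilon^*)\|\ge\max\{1/\beta_2,\ \|y\|^2-1/\beta_1\}\ge\|y\|^2/C .
$$

The density of $x_q$ is at most $\sqrt{\beta_2}$. So, with probability at least $1/2$, both $|y_q|$ and $|y_q'|$ exceed $1/(8\sqrt{\beta_2})$. The Jensen and Cauchy–Schwarz inequalities now give

$$
W''\ge C^{-1}E_g(\|y\|^4\|y'\|^4)\ge C^{-1}\Big(\sum_qE_g|y_qy_q'|\Big)^4\ge p^4/C,
$$

which proves (S.2). ∎

Set

$$
\kappa=\frac{\pi_0}2\min\Big\{\frac{\beta_1}2,\frac1{4\beta_2^2}\Big\},\qquad \varepsilon=\frac14\min\{\pi_0,\kappa\},
$$

and choose $c_0$ so that Lemma 1 gives $(E_gH_g^2)^{1/2}\le\varepsilon/2$. Write $u=\widehat\Upsilon-\Upsilon^*$ and $e_g=\|\widehat\pi_g^o-\pi_g^*\|$, and let $D=\nabla_\Upsilon\ell(\widehat\Upsilon,\widehat\pi^o)$ be the gradient in all coordinates of $\Upsilon$.

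**Lemma 2.** *$\|u\|=O_p(\sqrt{(s+p)/N})$, $\max_ge_g=o_p(1)$, and $\|D\|_{\max}=O_p(r_N)$.*

*Proof.* Let $\mathbb P_g$ average over the $N_g\ge n_1$ observations of group $g$, and let $\mathbb P_N=\sum_g(N_g/N)\mathbb P_g$. For an observation in group $g$, write $\widehat\omega=\omega(x;\widehat\Upsilon,\widehat\pi^o_g)$ and $\omega^*=\omega(x;\Upsilon^*,\pi_g^*)$. For any integrable function $F$,

$$
E_g(\omega_l^*F)=\pi_{gl}^*\int F(x)\,\phi(x;\Upsilon_l^*)\,dx. \tag{S.3}
$$

By Chebyshev's inequality, with probability tending to one,

$$
\mathbb P_gH_g\le\varepsilon\ \text{ for all }g,\qquad w_l:=\mathbb P_N\omega_l^*\ge\pi_0/2\ \text{ for all }l.
$$

We work on this event. Since $B$ and $\Pi$ are convex, the derivative of $\ell$ at the maximizer toward $\Upsilon^*$, or toward any one $\pi_g^*$, is nonpositive.

*Step 1: the mixture probabilities.* The first-order inequality for $\pi_g$ reads

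$$
\sum_l\frac{\mathbb P_g\widehat\omega_l}{\widehat\pi^o_{gl}}\,(\widehat\pi^o_{gl}-\pi^*_{gl})\ge0.
$$

Because $\sum_l(\widehat\pi^o_{gl}-\pi^*_{gl})=0$, it is equivalent to

$$
\sum_l\frac{(\widehat\pi^o_{gl}-\pi^*_{gl})^2}{\widehat\pi^o_{gl}}\le\sum_l\frac{(\mathbb P_g\widehat\omega_l-\pi^*_{gl})(\widehat\pi^o_{gl}-\pi^*_{gl})}{\widehat\pi^o_{gl}}.
$$

Using (S.1) and $E_g\omega^*=\pi_g^*$, we obtain

$$
e_g\le\frac2{\pi_0}\|\mathbb P_g\widehat\omega-\pi_g^*\|\le\frac{2\varepsilon}{\pi_0}(\|u\|+e_g)+O_p(N_g^{-1/2}).
$$

Since $2\varepsilon/\pi_0\le1/2$,

$$
e_g\le\|u\|+O_p(N_g^{-1/2}). \tag{S.4}
$$

*Step 2: the gradient.* Write $u_l=(v_l,\Delta_l)$, and define

$$
Z_l=\mathbb P_N\,\omega_l^*\psi_l(x;\Upsilon^*),\qquad \bar y_l=\mathbb P_N\,\omega_l^*(x-\mu_l^*),
$$

$$
M_l=\Big(\widehat\Theta_lv_l,\ \tfrac12\{\Sigma_l^*\Delta_l\widehat\Theta_l^{-1}+v_lv_l^\top\}\Big).
$$

We have $D_l=\mathbb P_N\,\widehat\omega_l\psi_l(x;\widehat\Upsilon)$. Substituting $x-\widehat\mu_l=(x-\mu_l^*)-v_l$ and $\Sigma_l^*-\widehat\Theta_l^{-1}=\Sigma_l^*\Delta_l\widehat\Theta_l^{-1}$ gives the identity

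$$
D_l=Z_l-w_lM_l+R_l, \tag{S.5}
$$

where

$$
R_l=\Big(\Delta_l\bar y_l,\ \tfrac12\{\bar y_lv_l^\top+v_l\bar y_l^\top\}\Big)+\mathbb P_N(\widehat\omega_l-\omega_l^*)\psi_l(x;\widehat\Upsilon).
$$

We bound the three terms of (S.5) in turn.

By (S.3) and $0\le\omega_l^*\le1$, every coordinate of $Z_l$ and $\bar y_l$ is a mean of independent centered variables whose $k$th absolute moments are at most $k!C^k$. Second moments give

$$
\|Z_S\|=O_p(\sqrt{(s+p)/N}),\qquad \|\bar y_l\|=O_p(\sqrt{p/N})=o_p(1).
$$

Since $\log p/N\to0$, Bernstein's inequality and a union bound give $\|Z\|_{\max}=O_p(\sqrt{\log p/N})$.

Next, $\|M_l\|\le C\|u_l\|$. The eigenvalue bounds and $\|\Delta_l\|\le\beta_1/3$ give

$$
w_l\langle M_l,u_l\rangle=w_l\Big\{v_l^\top\big(\Theta_l^*+\tfrac32\Delta_l\big)v_l+\tfrac12\operatorname{tr}(\Sigma_l^*\Delta_l\widehat\Theta_l^{-1}\Delta_l)\Big\}\ge\kappa\|u_l\|^2.
$$

Finally, (S.1), (S.4) and $\sum_g\sqrt{N_g}\le G\sqrt N$ give

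$$
\|R\|\le\max_l\|\bar y_l\|\,\|u\|+\varepsilon\sum_g\frac{N_g}N(\|u\|+e_g)\le\{\kappa/2+o_p(1)\}\|u\|+O_p(N^{-1/2}).
$$

*Step 3: conclusion.* As $u=u_S$, the first-order inequality for $\Upsilon$ gives

$$
0\le\langle D,u\rangle\le\|u\|\,(\|Z_S\|-\kappa\|u\|+\|R\|).
$$

Hence $\|u\|=O_p(\sqrt{(s+p)/N})$. Then (S.4) gives $e_g=o_p(1)$, and (S.5) gives $\|D\|_{\max}\le\|Z\|_{\max}+C\|u\|+\|R\|=O_p(r_N)$. ∎

The next lemma is deterministic. Put $\lambda=\min\{\lambda_1,\lambda_2,\lambda_3\}$.

**Lemma 3.** *Suppose that $(\widehat\Upsilon,\widehat\pi^o)$ lies in the relative interior of $B\times\Pi$, that $\|u\|<\lambda/4$, and that $\|D\|_{\max}<\lambda/2$. Then (2.3) is a local maximum of (2.2), $\widehat K_0=K_0$, and $\widehat\Upsilon$ has support $S$.*

*Proof.* By Condition 4, the penalized coordinates of $\widehat\Upsilon$ in $S$ exceed $a\max\{\lambda_1,\lambda_2\}$ in absolute value, and the $\widehat\Upsilon_l$ are more than $a\lambda_3$ apart. The diagonal entries are positive. This proves the last two claims.

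Let $\ell_K(\Omega,\pi)$ be the likelihood term of (2.2) at $\boldsymbol g^*$, and put $S_k=S_{K_0}$ for $k>K_0$. The split in (2.3) uses the same proportions in every group. Therefore $\nabla_{\Omega_k}\ell_K(\widehat\Omega,\widehat\pi)$ equals $D_k$ for $k<K_0$, and $D_{K_0}/(K-K_0+1)$ for $k\ge K_0$. Interiority gives $D_S=0$. By continuity, throughout a convex neighborhood of $(\widehat\Omega,\widehat\pi)$,

$$
\|\nabla_{\Omega_k}\ell_K\|_{\max}<\lambda/2,\qquad \|(\nabla_{\Omega_k}\ell_K)_{S_k}\|<\lambda/2 .
$$

For $(\Omega,\pi)$ close to $(\widehat\Omega,\widehat\pi)$, define $\Upsilon_l=(\Omega_l)_{S_l}$ for $l\le K_0$, and $\Omega_k^\circ=\Upsilon_{k\wedge K_0}$. Then $\Omega^\circ$ is also close to $\widehat\Omega$, and the mean value theorem gives

$$
\ell_K(\Omega,\pi)-\ell_K(\Omega^\circ,\pi)\le\frac\lambda2\sum_k\|(\Omega_k)_{S_k^c}\|_1+\frac\lambda2\sum_{k>K_0}\|\Omega_k-\Omega_{K_0}\|\le P(\Omega)-P(\widehat\Omega).
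$$

The second inequality follows from Condition 6. A penalty term whose argument is nonzero at $\widehat\Omega$ is locally constant. Every other term is at least $\lambda t/2$ when its argument $t$ is small.

Let $\pi^\circ$ be obtained from $\pi$ by adding together columns $K_0,\dots,K$. By interiority, $(\Upsilon,\pi^\circ)\in B\times\Pi$, so

$$
\ell_K(\Omega^\circ,\pi)=\ell(\Upsilon,\pi^\circ)\le\ell(\widehat\Upsilon,\widehat\pi^o)=\ell_K(\widehat\Omega,\widehat\pi).
$$

The last two displays give $\mathcal L(\Omega,\boldsymbol g^*,\pi)\le\mathcal L(\widehat\Omega,\boldsymbol g^*,\widehat\pi)$. ∎

**Lemma 4.** *There are a constant $\gamma>0$, an event $\mathcal E$ with $\Pr(\mathcal E)\to1$, and events $\mathcal F_i$ with $\Pr(\mathcal F_i)\le Ge^{-\gamma n_1}$, such that on $\mathcal E\setminus\mathcal F_i$ the label $g_i^*$ is the unique maximizer of $h\mapsto\sum_j\log f(x_{ij};\widehat\Upsilon,\widehat\pi_h^o)$.*

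*Proof.* Fix $g\ne h$, and let $T(x)=\omega(x;\Upsilon^*,\pi_g^*)$. By (S.3), $E_gT=\pi_g^*$. Applying (S.1) in group $h$, with $\Upsilon=\Upsilon^*$ and $\pi_h=\pi_g^*$, gives $\|E_hT-\pi_h^*\|\le\frac12\|\pi_g^*-\pi_h^*\|$. Hence $\|E_gT-E_hT\|\ge\pi_0/2$. Since $\|T\|\le1$, Pinsker's inequality shows that the Kullback–Leibler divergence between the two group densities is at least $\pi_0^2/8$.

Now consider

$$
\Lambda(x;\Upsilon,\pi)=\log\frac{f(x;\Upsilon,\pi_h)}{f(x;\Upsilon,\pi_g)}=\log\sum_l\frac{\pi_{hl}}{\pi_{gl}}\,\omega_l(x;\Upsilon,\pi_g).
$$

For $\pi\in\Pi$, the last sum lies in $[\pi_0/2,2/\pi_0]$. Thus $\Lambda$ is bounded, and it is Lipschitz in $(\pi_g,\pi_h,\omega)$. For a constant $\eta>0$, let $\mathcal E=\{\|u\|+\max_ge_g\le\eta\}$. Lemma 2 gives $\Pr(\mathcal E)\to1$. On $\mathcal E$, (S.1) gives

$$
\Lambda(x;\widehat\Upsilon,\widehat\pi^o)\le Y_{gh}(x):=\Lambda(x;\Upsilon^*,\pi^*)+C\min\{1,\eta+\eta H_g(x)\}.
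$$

The function $Y_{gh}$ is nonrandom and uniformly bounded. For $\eta$ small enough, $E_gY_{gh}\le-\pi_0^2/8+2C\eta\le-\pi_0^2/16$.

Let $\mathcal F_i$ be the event that $\sum_jY_{g_i^*h}(x_{ij})\ge0$ for some $h\ne g_i^*$. Hoeffding's inequality gives the stated bound on $\Pr(\mathcal F_i)$. ∎

*Proof of Theorem 1.* Lemma 2, Condition 5 and $r_N=o(\sqrt{r_N})$ show that the hypotheses of Lemma 3 hold with probability tending to one. This gives local maximality and parts 2 and 4. The sum in part 3 is at most $\sqrt{2K_0}\,\|u\|$, so part 3 follows from Lemma 2.

For part 1, recall that $\widehat{\boldsymbol g}=\boldsymbol g^*$. The objective separates over clusters as a function of the labels, and the split in (2.3) does not change any mixture density. Lemma 4 and Markov's inequality therefore give, for every $t>0$,

$$
\Pr\Big\{\frac1m\sum_iI(\widetilde g_i\ne g_i^*)>tn_1^{-\delta}\Big\}\le\Pr(\mathcal E^c)+\frac{Gn_1^\delta e^{-\gamma n_1}}t\to0 .
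$$

If $\log m=o(n_1)$, then $\Pr(\bigcup_i\mathcal F_i)\le Gme^{-\gamma n_1}\to0$. With probability tending to one, every cluster then strictly prefers its true label at $(\widehat\Omega,\widehat\pi)$. These finitely many strict inequalities persist in a neighborhood. In a small enough one, for all $\boldsymbol g$,

$$
\mathcal L(\Omega,\boldsymbol g,\pi)\le\mathcal L(\Omega,\boldsymbol g^*,\pi)\le\mathcal L(\widehat\Omega,\boldsymbol g^*,\widehat\pi).\qquad∎
$$

### S2. The separation condition

This section supports the comments on Condition 3. It is not used in Section S1.

**The almost sure form.** Let $K_0\ge2$, and suppose that $\omega_l^*\omega_{l'}^*\le\tau$ almost surely for all $l\ne l'$. By continuity, this holds at every $x$.

There is a point at which the two largest component densities are equal. Otherwise, by connectedness, one density would exceed another everywhere, which is impossible. At such a point both posterior probabilities are at least $\pi_0$, so $\tau\ge\pi_0^2$.

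It follows that $\xi_g\le1\le\tau/\pi_0^2$, which is Condition 3 with constant $c/\pi_0^2$. It also follows from (S.2) that $p^2\le Cc$. The almost sure form thus fails whenever $p\to\infty$ or $c$ is small enough. This is why we prove the theorem under the weaker $L^4$ form.

**The $L^4$ form can hold.** Take $K_0=2$, $\Theta_1^*=\Theta_2^*=I$, $\mu_1^*=-\mu_2^*=(1,\dots,1)^\top$ and $\alpha_0=0.1$. Under component 1, outside an event of probability exponentially small in $p$, we have $\|x-\mu_1^*\|^2\le2p$ and $\|x-\mu_2^*\|^2\ge4p$. For such $x$, uniformly over the ball,

$$
2\log\frac{\phi(x;\Upsilon_1)}{\phi(x;\Upsilon_2)}\ge0.9\cdot4p-1.1\cdot2p-O(\sqrt p).
$$

Component 2 is symmetric. Hence $E_g\xi_g^4$ is exponentially small, while $W,W',W''=O(p^4)$. For any $c>0$, Condition 3 holds for all large $p$.

**Proposition 1.** *Suppose that $p$ is bounded and $b$ is bounded away from zero. Replace $\Pi$ by its subset $\{\max_g\|\pi_g-\pi_g^*\|\le\eta_0\}$, for a small constant $\eta_0>0$. Then Theorem 1 holds without Condition 3.*

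*Proof.* This is the classical Cramér argument. The true parameters range over a compact set on which the components are distinct.

A relation $\sum_lQ_l(x)\phi(x;\Upsilon_l^*)\equiv0$ with polynomials $Q_l$ forces every $Q_l$ to vanish. Otherwise one nonzero term would dominate the rest at infinity along a generic ray. It follows that the group densities are distinct. It also follows that each group has nonsingular Fisher information in $(\Upsilon,\pi_g)$, with $\pi_g$ varying in the simplex. By compactness, the divergences and the smallest eigenvalues are bounded away from zero.

Since $\xi_g\le1$, (S.1) holds with $E_gH_g^2$ bounded. This and the divergence bound are all that the second part of the proof of Lemma 4 requires. Lemma 3 is unchanged, so only Lemma 2 needs a new proof.

Let $\ell_g$ be the average log-likelihood of group $g$. The norm $z_g$ of its gradient at the truth is $O_p(N_g^{-1/2})$. Near the truth, the first three derivatives of the log-density are bounded by a polynomial in $\|x\|$. Hence, for small $\eta_0$ and with probability tending to one, the Hessian of $\ell_g$ has eigenvalues in a fixed interval $[-C',-\kappa']\subset(-\infty,0)$ throughout $B\times\Pi$.

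Put $d_g^2=\|u\|^2+e_g^2$. The first-order inequalities, in all variables and in $\pi_g$ alone, give

$$
\kappa'\sum_g\frac{N_g}Nd_g^2\le\sum_g\frac{N_g}Nz_gd_g,\qquad \kappa'e_g\le z_g+C'\|u\| .
$$

By the Cauchy–Schwarz inequality, the first gives $\|u\|=O_p(N^{-1/2})$. The second then gives $e_g=O_p(N_g^{-1/2})$. Finally, $\|D\|\le\sum_g(N_g/N)(z_g+C'd_g)=O_p(N^{-1/2})$. ∎
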